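\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=red]{hyperref}
\setlist[enumerate]{label={\upshape(\roman*)},itemsep=2pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{{\sf E}}
\newcommand{\Prob}{{\sf P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\One}{\mathbf{1}}
\newcommand{\psd}{\mathrm{S}}
\newcommand{\hapsd}{\widehat{\mathrm{S}}}
\newcommand{\clC}{\mathcal{C}}
\newcommand{\clE}{\mathcal{E}}
\newcommand{\clF}{\mathcal{F}}
\newcommand{\clV}{\mathcal{V}}
\newcommand{\clW}{\mathcal{W}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bfX}{\boldsymbol{X}}
\newcommand{\bfzeta}{\boldsymbol{\zeta}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

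\title{Spectral Approximations of Every Order\\ for Controlled Markov Chains with Stationary Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A process $\bfX$ on $\{1,\dots,d\}$ is driven by a small input $\zeta_t=\eps\zeta^1_t$, where $\bfzeta^1$ is stationary, bounded and centered. Given the input, $\bfX$ is a Markov chain with transition matrices $P_{\zeta_t}$. For irreducible and aperiodic $P_0$, Chen, Bu\v{s}i\'c and Meyn approximated its marginal distribution and covariances to second order in $\eps$. We prove the following for any order $n$, provided $P_z$ is sufficiently smooth in $z$.
\begin{enumerate}
\item Let the input be $\beta$-mixing at a sufficiently fast polynomial rate, and let $\tau$ be the relaxation time of the driven chain. If $\eps^{n+1}\tau$ is small, an explicit linear system of size $2d+1$ gives the marginal distribution and the power spectral density with errors
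\[
\|\pi-\hat\pi\|\le C\eps^{n+1}\tau,\qquad \sup_\theta|\psd(\theta)-\hapsd(\theta)|\le C\eps^{n+1}\tau^2 .
\]
The constant $C$ depends neither on $d$ nor on $P_0$, which may be reducible or periodic. Under geometric mixing there is $c>0$ such that, for small $\eps$ and suitable $n$, both errors are at most $e^{-c/\eps}$ whenever $\tau\le e^{c/\eps}$.
\item If $P_0$ is irreducible and aperiodic, the spectral measure has a Taylor expansion of order $n$ in total variation, with no mixing condition on the input. The densities have a uniform expansion if the strong mixing coefficients are summable.
\item No nonsummable convex rate can replace summability in (ii), even for uncorrelated inputs. This disproves the uniform approximation stated in the arXiv version of the earlier work.
\end{enumerate}
The bounds are applied to a timing channel with a long buffer.
\end{abstract}

\section{Introduction}

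We study the spectrum of a finite Markov chain whose transition matrix is modulated by a small stationary signal. The model consists of stochastic matrices $\{P_z\}$ on $\{1,\dots,d\}$ and a real stationary input $\bfzeta$. The state process $\bfX$ obeys
\begin{equation}
\Prob\{X_{t+1}=x\mid \bfzeta,\ X_s: s\le t\}=P_{\zeta_t}(X_t,x),\qquad t\in\mathbb{Z}.
\label{e:model}
\end{equation}
The input need not be Markovian, so the statistics of $\bfX$ are not in general given by a finite system of equations.

Chen, Bu\v{s}i\'c and Meyn \cite{CBM} were led to this model by distributed control of loads in a power grid. They take $\zeta_t=\eps\zeta^1_t$ and assume that $P_0$ is irreducible and aperiodic, and that $\bfzeta^1$ is bounded and centered with summable auto-covariance. Their Theorem~2.4 and Proposition~2.5 give the marginal distribution and the correlations at each fixed lag up to $O(\eps^3)$. Their Proposition~2.8 asserts a uniform approximation of the power spectral density (PSD). (All references to \cite{CBM} are to the arXiv version.) Three questions remain:
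\begin{enumerate}
\item How does the error depend on the number of states and on the mixing time? Is there an approximation that survives when $P_0$ is reducible or periodic?
\item Can the error be reduced to any power of $\eps$, or further?
\item Which properties of the input are really needed?
\end{enumerate}

The main result, Theorem~\ref{t:main}, addresses the first two questions together, for mixing inputs. We do not expand the PSD. We expand the coefficients of a linear system that determines it, and then solve the truncated system exactly. The truncation is controlled by the mixing of the input, and the relaxation time $\tau$ of the chain enters the final error only through a factor $\tau^2$, whatever the order. For geometrically mixing inputs it is therefore enough that $\eps(1+\log\tau)$ be small. The third question is addressed by Theorem~\ref{t:taylor} and Proposition~\ref{t:counter}. When $P_0$ is irreducible and aperiodic, no mixing is needed to expand the spectral measure in total variation. A uniform expansion of the density, however, cannot be deduced from decay of the auto-covariance of the input.

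The closest work since \cite{CBM} is in the response theory of random dynamical systems. Higher-order smoothness of the conditional law of the state, given the environment, is proved for uniformly mixing cocycles in \cite{SR,CN}. The expansion of the marginal in Theorem~\ref{t:taylor} is a result of this type and is not claimed as new. Differentiability of the variance in the quenched central limit theorem is proved in \cite{DH1,DH2}. That variance omits the fluctuations of the conditional mean, which are part of the PSD and are the source of our counterexample. For nearly decomposable chains in an ergodic environment, the limit of the stationary law is identified in \cite{GP}. If the input is itself a finite Markov chain, classical perturbation theory \cite{Sch,AFH} applies to the pair $(\bfX,\bfzeta)$.

Several tools are borrowed. The series that we truncate is a discrete-time form of Terwiel's expansion in partial cumulants \cite{Ter}, whose first term is Bourret's approximation \cite{Bou}. The lowest order was justified for mixing noise, on the time scale $\eps^{-2}$, by Papanicolaou and Varadhan \cite{PV}. Bounding a nested centered moment by the mixing coefficient of its largest gap is a method of Statulevi\v{c}ius \cite{SS}. Combining contraction of the chain with mixing of the environment is standard; see \cite{LT}. Exponential accuracy by optimal truncation was recently obtained for quantum master equations with Gaussian baths \cite{AN}. What is added here is a steady-state error bound of every order for general $\beta$-mixing inputs, which is uniform in frequency and free of the dimension.

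Section~\ref{s:main} states the results, Section~\ref{s:ex} works out two examples, and Section~\ref{s:conc} lists some limitations. All proofs are in the appendices.

\section{Model and main results}
\label{s:main}

Throughout, $d\ge2$, $\N=\{1,2,\dots\}$ and $j=\sqrt{-1}$. Row vectors carry the $\ell_1$ norm and column vectors the $\ell_\infty$ norm. The norm of a matrix is its largest absolute row sum. The column of ones is $\One$, and $\clV$ is the space of complex row vectors $v$ with $v\One=0$. For a random vector $u$ we write $\|u\|_2=\E[\|u\|^2]^{1/2}$.

\subsection{Controlled Markov model}

Put $M_t=P_{\zeta_t}$ and $M_{s,t}=M_s\cdots M_{t-1}$, with $M_{t,t}=I$. The Dobrushin coefficient
\[
\kappa(M)=\tfrac12\max_{x,x'}\|M(x,\cdot)-M(x',\cdot)\|
\]
is submultiplicative on stochastic matrices. It satisfies $\|vM\|\le\kappa(M)\|v\|$ for real $v\in\clV$, and hence $\|vM\|\le2\kappa(M)\|v\|$ for all $v\in\clV$. The \emph{relaxation time} of the driven chain is
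\begin{equation}
\tau=\|T\|_2\ge1,\qquad T=\sum_{s=0}^\infty\kappa(M_{-s,0}).
\label{e:tau}
\end{equation}
If $\tau<\infty$, then $\mu_t=\lim_{s\to\infty}\nu M_{t-s,t}$ exists almost surely and does not depend on the probability vector $\nu$. The solution of \eqref{e:model} is then unique in law: given $\bfzeta$, it is the chain with marginals $\mu_t$ and transition matrices $M_t$. It is jointly stationary with $\bfzeta$, and its marginal is $\pi=\E[\mu_0]$.

Fix measurable functions $f(x,z)$ and $g(x,z)$ with values in $[-1,1]$. Let $f_t=f(\cdot,\zeta_t)$ and $g_t=g(\cdot,\zeta_t)$, viewed as column vectors. The covariance and the spectral measure are related by
\[
\Sigma_{fg}(t)=\Cov\bigl(f(X_0,\zeta_0),g(X_t,\zeta_t)\bigr)=\int e^{j\theta t}F_{fg}(d\theta).
\]
When the covariance is summable, the PSD is $\psd_{fg}(\theta)=\sum_t\Sigma_{fg}(t)e^{-j\theta t}$. Vector-valued observations are treated entry by entry.

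Let $\clF_{\le t}$ and $\clF_{\ge t}$ be the $\sigma$-algebras generated by the input up to time $t$ and from time $t$ on. The strong mixing coefficient $\alpha(\ell)$ is the supremum of $|\Prob(B\cap B')-\Prob(B)\Prob(B')|$ over $B\in\clF_{\le0}$ and $B'\in\clF_{\ge\ell}$. The coefficient $\beta(\ell)$ is the largest difference, over all events, between the joint law of $(\zeta_t)_{t\le0}$ and $(\zeta_t)_{t\ge\ell}$ and the product of their laws. Both are nonincreasing, and $\alpha\le\beta$. Define
\[
b_k=\sum_{\ell=1}^\infty \ell^{k+1}\beta(\ell)^{1/2},\qquad k\ge0 .
\]

The following assumptions are in force only where they are named.
\begin{itemize}
\item[\textbf{A1:}] (Smoothness of order $n\ge1$.) On an interval $[-z_0,z_0]$, the functions $P_z$, $f(\cdot,z)$ and $g(\cdot,z)$ have $n$ derivatives in $z$, the last of them Lipschitz. These derivatives and the Lipschitz constants are bounded by $\Lambda$.
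\item[\textbf{A2:}] $\zeta_t=\eps\zeta^1_t$ with $\eps>0$, where $\bfzeta^1$ is stationary, $\E[\zeta^1_0]=0$ and $|\zeta^1_0|\le1$.
\item[\textbf{A3:}] $P_0$ is irreducible and aperiodic, with invariant distribution $\pi_0$.
\end{itemize}
As in \cite{CBM}, $\clE$ and $\clW$ are the first two derivatives of $P_z$ at $z=0$. The auto-covariance of $\bfzeta^1$ is denoted $R$.

\subsection{Correlation formulae and approximations}

We first express the PSD through the mean of a random linear system. For $|\omega|\le1$ let
\begin{equation}
\Phi_{fg}(\omega)=\tfrac12\Sigma_{fg}(0)+\sum_{t\ge1}\omega^t\Sigma_{fg}(t),
\qquad\text{so that}\qquad
\psd_{fg}(\theta)=\Phi_{fg}(e^{-j\theta})+\Phi_{gf}(e^{j\theta}).
\label{e:Phi}
\end{equation}
For real $m$ put $D_t=\diag(f_t-m\One)$, and define the square matrix of size $2d+1$
\begin{equation}
A_t=A(\zeta_t)=\begin{bmatrix} M_t&\omega D_tM_t&\frac12D_tg_t\\ 0&\omega M_t&g_t\\ 0&0&0\end{bmatrix}.
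\label{e:A}
\end{equation}

\begin{proposition}
\label{t:lift}
Suppose that $\tau<\infty$ and $b_0<\infty$. Then $\Sigma_{fg}$ is absolutely summable. For $|\omega|<1$ and $m=m_*:=\E[f(X_0,\zeta_0)]$, the recursion $w_{t+1}=w_tA_t$ has a bounded stationary solution in which $w_t$ is $\clF_{\le t-1}$-measurable. Its mean has the form
\[
\bar w=\bigl(\pi,\ \bar U,\ \Phi_{fg}(\omega)\bigr),\qquad \bar U\in\clV,\qquad \|\bar w\|\le 2+16(\tau+b_0).
\]
\end{proposition}

The proof is in Appendix~\ref{s:lift}. Since $w_t$ and $A_t$ are dependent, $\bar w$ need not be a fixed point of $\bar A=\E[A_0]$. We now build a corrected matrix for which it almost is.

Let $\clC Y=Y-\E[Y]$ denote centering, let $\vartheta$ be the time shift, and put $V_t=\clC A_t$. Define random matrices $Z_i$, indexed by finite sequences $i$ of positive integers, by
\[
Z_\emptyset=V_0,\qquad Z_{(i_0,i)}=V_0\,\bar A^{\,i_0-1}\,\bigl[(\clC Z_i)\circ\vartheta^{i_0}\bigr].
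\]
For $i\in\N^k$, the matrix $Z_i$ contains $k+1$ factors $V$, at times separated by the gaps listed in $i$. The \emph{effective matrix} of order $n$ is
\begin{equation}
H_n(\omega,m)=\bar A+\sum_{k=1}^{n-1}\ \sum_{i\in\N^k}\E[Z_i].
\label{e:H}
\end{equation}
It depends only on the $n$-dimensional marginals of the input, and it has the block form of \eqref{e:A}.

Given a matrix $H(\omega,m)$ of this form, with blocks $H^{11},\dots,H^{23}$, we solve the following equations in turn:
\begin{equation}
\begin{aligned}
&\hat\pi H^{11}=\hat\pi,\qquad \hat\pi\One=1,\\
&\hat m=\hat\pi H^{12}(1,0)\One,\\
&\widehat U\,[I-H^{22}(\omega)]=\hat\pi H^{12}(\omega,\hat m),\qquad \widehat U\in\clV,\\
&\widehat\Phi_{fg}(\omega)=\hat\pi H^{13}(\omega,\hat m)+\widehat UH^{23}(\omega).
\end{aligned}
\label{e:recipe}
\end{equation}
The approximate PSD is $\hapsd_{fg}(\theta)=\widehat\Phi_{fg}(e^{-j\theta})+\widehat\Phi_{gf}(e^{j\theta})$.

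\subsection{Power spectral density approximations}

The main theorem is not asymptotic, and it uses none of A1--A3. The size of the modulation is measured by any $\delta>0$ such that, almost surely,
\begin{equation}
\|\clC M_0\|\le\delta,\qquad\|\clC f_0\|\le\delta,\qquad\|\clC g_0\|\le\delta .
\label{e:delta}
\end{equation}
The last two bounds are trivial if $f$ and $g$ depend only on the state. Under A1 and A2, with $\eps\le z_0$, we may take $\delta=2\Lambda\eps$. Put
\[
\eta_k=(140\,\delta)^{k+1}b_k .
\]

\begin{theorem}
\label{t:main}
Let $n\ge1$. Suppose that $\tau<\infty$, $\eta_1+\dots+\eta_{n-1}\le1$ and $\tau\eta_n\le\frac12$. Then \eqref{e:recipe} with $H=H_n$ has a unique solution for every $|\omega|\le1$, and
\[
\|\pi-\hat\pi\|\le4\tau\eta_n,\qquad
\sup_\theta\bigl|\psd_{fg}(\theta)-\hapsd_{fg}(\theta)\bigr|\le C_0\,\tau^2\eta_n,
\]
where $C_0$ is a universal constant.
\end{theorem}

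The proof occupies Appendices~\ref{s:dec} and~\ref{s:proof}. For every $n$, the order $\delta^{n+1}\tau^2$ of the second bound is attained in the example of Section~\ref{s:line}.

Three corollaries follow, all proved in Appendix~\ref{s:cor}. In the first, the effective matrix is replaced by a polynomial in $\eps$.

\begin{corollary}
\label{t:poly}
Assume A1 with order $n$, A2, and $b_{2n}<\infty$. Let $H$ be either $H_n$ or its Taylor polynomial $H^{[n]}$ of degree $n$ in $\eps$. There is a constant $C$, depending only on $n$, $\Lambda$ and $b_{2n}$, such that if $\eps\le z_0$ and $\eps^{n+1}\tau\le1/C$, then \eqref{e:recipe} has a unique solution and
\[
\|\pi-\hat\pi\|\le C\eps^{n+1}\tau,\qquad \sup_\theta|\psd_{fg}(\theta)-\hapsd_{fg}(\theta)|\le C\eps^{n+1}\tau^2 .
\]
\end{corollary}

For $n=2$ the polynomial uses the same information about the input as \cite{CBM}, namely its auto-covariance:
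\[
H^{[2]}=A(0)+\eps^2\Bigl[\tfrac12R(0)A''(0)+\sum_{s\ge1}R(s)\,A'(0)A(0)^{s-1}A'(0)\Bigr].
\]
In particular $\hat\pi(P_0+\eps^2K)=\hat\pi$, with $K=\frac12R(0)\clW+\sum_{s\ge1}R(s)\clE P_0^{s-1}\clE$. Linearizing this equation in $\eps^2$ gives the formula for the marginal in \cite[Proposition~2.5]{CBM}. It is the linearization that calls for the fundamental matrix of $P_0$.

Since the constants in Theorem~\ref{t:main} do not depend on $n$, the order can be optimized.

\begin{corollary}
\label{t:exp}
Suppose that $\beta(\ell)\le K_0e^{-2\ell/\ell_0}$ for all $\ell$. There are $c,\delta_0>0$, depending only on $K_0$ and $\ell_0$, with the following property. If $\delta\le\delta_0$, $\tau\le e^{c/\delta}$ and $n=\lfloor4c/\delta\rfloor-1$, then Theorem~\ref{t:main} applies and both errors are at most $e^{-c/\delta}$.
\end{corollary}

In the third corollary, $P_0$ may have transient states, several recurrent classes and any periods. No hypothesis on $\tau$ is made.

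\begin{corollary}
\label{t:sing}
Let $P_z$ be real analytic near $0$, and irreducible and aperiodic for small $z\ne0$. Let $f$ and $g$ be infinitely differentiable in $z$. Assume A2, with $\Prob\{\zeta^1_0=0\}=0$ and $b_k<\infty$ for all $k$. Then for every $r$ there is $n$ such that the approximations based on $H^{[n]}$ satisfy
\[
\|\pi-\hat\pi\|+\sup_\theta|\psd_{fg}(\theta)-\hapsd_{fg}(\theta)|=O(\eps^r),\qquad\eps\downarrow0 .
\]
Moreover, $\pi$ has an asymptotic expansion to all orders in nonnegative integer powers of $\eps$.
\end{corollary}

\subsection{Taylor series and the role of mixing}

We return to the setting of \cite{CBM}, in which $P_0$ is fixed and satisfies A3. The next result is proved in Appendix~\ref{s:taylor}.

\begin{theorem}
\label{t:taylor}
Assume A1 with order $n$, A2 and A3. There are $\eps_0>0$ and $C$, not depending on the law of $\bfzeta^1$, such that $\tau\le C$ and the following hold for $\eps\le\eps_0$.
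\begin{enumerate}
\item There are vectors $\pi^{(k)}$ and complex measures $F^{(k)}$, not depending on $\eps$, such that
\[
\Bigl\|\pi-\sum_{k=0}^n\eps^k\pi^{(k)}\Bigr\|+\Bigl\|F_{fg}-\sum_{k=0}^n\eps^kF^{(k)}\Bigr\|_{\rm TV}\le C\eps^{n+1}.
\]
The first-order terms vanish. If $n\ge2$, then $F^{(2)}$ is the sum of a measure with continuous density and $\overline{G_f(\theta)}G_g(\theta)F_{\zeta^1}(d\theta)$. Here $F_{\zeta^1}$ is the spectral measure of $\bfzeta^1$, and
\[
G_f(\theta)=\pi_0\,\partial_zf(\cdot,0)+\sum_{s\ge1}e^{-j\theta s}\,\pi_0\clE P_0^{s-1}f(\cdot,0).
\]
\item If $\bar\alpha=\sum_{\ell\ge1}\alpha(\ell)<\infty$, then $\Sigma_{fg}$ is summable, each $F^{(k)}$ has a continuous density $\psd^{(k)}/2\pi$, and
\[
\sup_\theta\Bigl|\psd_{fg}(\theta)-\sum_{k=0}^n\eps^k\psd^{(k)}(\theta)\Bigr|\le C(1+\bar\alpha)\,\eps^{n+1}.
\]
\end{enumerate}
\end{theorem}

For $n=2$, the smoothness required of $P_z$ is that of \cite{CBM}. Taking Fourier coefficients in (i) gives the covariances up to $O(\eps^3)$, uniformly in the lag and with no condition on $R$. This covers the noise sequence studied in \cite[Theorem~2.4]{CBM}, which is a function of $X_{t+1}$ plus a smooth function of $(X_t,\zeta_t)$.

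The mixing condition in (ii) is sharp in the following sense. See Appendix~\ref{s:counter} for the proof.

\begin{proposition}
\label{t:counter}
Let $d=2$, let both rows of $P_z$ equal $(\frac12+z^2,\frac12-z^2)$ for $|z|\le\frac12$, and let $f=g$ be the indicator of state $1$. In each case below there is an input satisfying A2, with $R(t)=0$ for $t\ne0$, such that the conclusion holds for every $\eps\in(0,\frac12]$.
\begin{enumerate}
\item The input is ergodic, and $F_{ff}$ has an atom.
\item Given any convex sequence $r(\ell)\downarrow0$ with $r(0)\le\frac12$ and $\sum r(\ell)=\infty$, the input satisfies $\beta(\ell)\le2r(\ell)$ for $\ell\ge1$, and $F_{ff}$ does not have a bounded density.
\end{enumerate}
\end{proposition}

These models satisfy the hypotheses of \cite[Proposition~2.8]{CBM}, according to which the PSD is uniformly close to a bounded function. That statement is therefore false as written. Its proof infers geometric decay of the covariance of the state from geometric decay of $R$, and this is the step that fails. Theorem~\ref{t:taylor}(ii) provides a valid hypothesis, and lowers the claimed error from $O(\eps^{2+\varrho})$, $\varrho<1$, to $O(\eps^3)$.

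\section{Examples}
\label{s:ex}

Both propositions of this section are proved in Appendix~\ref{s:exproof}.

\subsection{Bits through long queues}

The example in \cite{CBM} is a version of the timing channel of \cite{AV}. The state is $X_t=(Q_t,S_t)$, where the queue length $Q_t$ lies in $\{0,\dots,\bar q\}$. With probability $\lambda(1+\zeta_t)$ a packet arrives, and the next state is $(\min(Q_t+1,\bar q),0)$. Otherwise the next state is $(\max(Q_t-1,0),1)$. The error terms of \cite{CBM} depend on $\bar q$ and $\lambda$ in an unspecified way.

\begin{proposition}
\label{t:queue}
Under A2, if $\bar q\ge1$, $\frac14\le\lambda\le\frac12$ and $\eps\le\frac12$, then $\tau\le1120\,\bar q^{\,2}$.
\end{proposition}

Let $f$ and $g$ be functions of the state, such as $S_t$ or $Q_t/\bar q$. Then we may take $\Lambda=1$ and $\delta=\eps$. If $b_{2n}<\infty$ and $\eps^{n+1}\bar q^{\,2}$ is small enough, Corollary~\ref{t:poly} gives
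\[
\|\pi-\hat\pi\|\le C\eps^{n+1}\bar q^{\,2},\qquad\sup_\theta|\psd_{fg}(\theta)-\hapsd_{fg}(\theta)|\le C\eps^{n+1}\bar q^{\,4}.
\]
One constant $C$ serves for all buffer sizes and all $\lambda\in[\frac14,\frac12]$, including the critical load $\lambda=\frac12$. For a geometrically mixing input, such as the three-state chain used in \cite{CBM}, Corollary~\ref{t:exp} allows the buffer to be exponentially large in $1/\eps$.

\subsection{A narrow spectral line}
\label{s:line}

Let $d=2$, let $\Pi$ be the matrix with all entries $\frac12$, and take
\[
P_z=(1-z^2)I+z^2\Pi,\qquad f=g=(1,-1)^{\sf T}.
\]
The nominal chain never moves, so A3 fails. Let $\zeta^1_t=\epsilon_t\sqrt{a_t}$, where the $\epsilon_t$ are independent fair signs. The process $(a_t)$ is an independent stationary Markov chain on $\{\frac12,1\}$, with mean $\bar a\ne\frac34$, variance $\sigma^2>0$ and second eigenvalue $\varrho\in(0,1)$. Put $p=1-\eps^2\bar a$ and $\gamma=\frac32-2\bar a$. Write $\hapsd_n$ for the approximation based on $H_n$.

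\begin{proposition}
\label{t:line}
For small $\eps$, condition \eqref{e:delta} holds with $\delta=\eps^2$, and $\eps^{-2}\le\tau\le2\eps^{-2}$. Moreover,
\[
\hapsd_n(\theta)=\operatorname{Re}\frac{2}{1-\chi_n(e^{-j\theta})}-1,\qquad
\chi_n(\omega)=\omega p+\sigma^2\sum_{k=1}^{n-1}\frac{(-\omega\eps^2)^{k+1}\gamma^{k-1}\varrho^k}{(1-\omega p\varrho)^k}.
\]
For each $n\ge1$, the ratio $|\psd_{ff}(0)-\hapsd_n(0)|/(\delta^{n+1}\tau^2)$ is bounded away from $0$ and $\infty$ as $\eps\downarrow0$.
\end{proposition}

The first approximation is $\hapsd_1(\theta)=(1-p^2)/|1-pe^{-j\theta}|^2$, a line of width about $\eps^2$ and height about $\eps^{-2}$. Its error is $O(1)$, so the PSD has no Taylor expansion in $\eps$ at $\theta=0$. Nevertheless $\hapsd_2$ is within $O(\eps^2)$ of the PSD at all frequencies.

\section{Conclusions}
\label{s:conc}

Approximations of every order are available when either the nominal chain or the input mixes well. In the first case the input may be any bounded stationary process, and the expansion holds in total variation. In the second case the chain may be large and slow, and the approximation is uniform in frequency.

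There are limitations. Theorem~\ref{t:main} needs a separate bound on $\tau$, although a crude one suffices because its exponent does not grow with $n$. The numerical constants are large. We do not know whether the mixing rate in Theorem~\ref{t:main}, or the exponent $1/\delta$ in Corollary~\ref{t:exp}, is the best possible.

\appendix
\bigskip
\centerline{\Large\bf Appendices}

\section{Decoupling}
\label{s:dec}

In this appendix $|\omega|\le1$, $|m|\le1$, and \eqref{e:delta} holds. We begin with a standard covariance inequality. The proof is included to show that it holds in any norm, with no dependence on dimension.

\begin{lemma}
\label{t:cov}
Let $Y$ be a square-integrable $\clF_{\le t}$-measurable row vector, and let $Y'$ be a bounded $\clF_{\ge t+\ell}$-measurable matrix. For any norms on row vectors, and the operator norm that they induce,
\[
\|\E[(\clC Y)Y']\|\le2\beta(\ell)^{1/2}\,\|Y\|_2\,\operatorname{ess\,sup}\|Y'\| .
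\]
\end{lemma}

\begin{proof}
Let $\psi$ be the joint law of the past up to $t$ and the future from $t+\ell$, and let $\psi'$ be the product of their laws. The expectation equals $\int YY'\,d(\psi-\psi')$. The measure $|\psi-\psi'|$ has mass $2\beta(\ell)$ and is dominated by $\psi+\psi'$. By the Cauchy--Schwarz inequality, $\int\|Y\|\,d|\psi-\psi'|\le(2\beta(\ell))^{1/2}(2\|Y\|_2^2)^{1/2}$.
\end{proof}

\begin{lemma}
\label{t:gap}
Let $k\ge1$, $i\in\N^k$ and $\ell=\max_r i_r$. Let $u$ be a square-integrable $\clF_{\le-1}$-measurable row vector. Then
\begin{equation}
\|Z_i\|\le\tfrac1{10}\,\ell\,(70\delta)^{k+1}\ \text{ a.s.},\qquad
\|\E[uZ_i]\|\le\tfrac1{10}\,\ell\,(70\delta)^{k+1}\beta(\ell)^{1/2}\|u\|_2 .
\label{e:gap}
\end{equation}
Consequently,
\begin{equation}
\sum_{i\in\N^k}\|\E[uZ_i]\|\le\tfrac1{40}\,\eta_k\|u\|_2 .
\label{e:gapsum}
\end{equation}
\end{lemma}

\begin{proof}
We have $\|D_0\|\le2$, $\|\clC D_0\|\le\delta$ and
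\[
\clC(D_0M_0)=\clC\bigl((\clC D_0)M_0\bigr)+\E[D_0]\,\clC M_0 .
\]
Hence $\|\clC(D_0M_0)\|\le4\delta$, and likewise $\|\clC(D_0g_0)\|\le4\delta$. It follows that $\|V_t\|\le7\delta$.

Powers of $\bar A$ can grow linearly. To pay for this only once, we use the weighted norm
\[
\|(w^1,w^2,w^3)\|_{(\ell)}=\|w^1\|+\ell^{-1}\bigl(\|w^2\|+|w^3|\bigr),\qquad \|w\|_{(\ell)}\le\|w\|\le\ell\|w\|_{(\ell)} .
\]
For a block upper triangular matrix, the induced norm is the usual norm after the $(1,2)$ and $(1,3)$ blocks are divided by $\ell$. Thus $\|V_t\|_{(\ell)}\le7\delta$.

The matrix $\bar M=\E[M_0]$ is stochastic. For $s\ge1$, the $(1,1)$, $(2,2)$ and $(2,3)$ blocks of $\bar A^s$ therefore have norm at most $1$. The other two blocks are
\[
(\bar A^s)^{12}=\sum_{r=0}^{s-1}\bar M^r\bar A^{12}(\omega\bar M)^{s-1-r},\qquad
(\bar A^s)^{13}=\bar M^{s-1}\bar A^{13}+(\bar A^{s-1})^{12}\bar A^{23},
\]
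and each has norm at most $2s$. So $\|\bar A^s\|_{(\ell)}\le5$ for $0\le s\le\ell$.

Put $t_r=i_1+\dots+i_r$ and $t_0=0$. Define products nested from the left and from the right:
\[
Y_0=uV_0,\quad Y_r=(\clC Y_{r-1})\bar A^{\,i_r-1}V_{t_r};\qquad
Y'_k=V_{t_k},\quad Y'_{r-1}=V_{t_{r-1}}\bar A^{\,i_r-1}\clC Y'_r .
\]
Then $Z_i=Y'_0$. Each step of either recursion multiplies the weighted norm by at most $2\cdot5\cdot7\delta=70\delta$. So $Y_r$ has weighted $L_2$ norm at most $7\delta(70\delta)^r\|u\|_2$, and $\|Y'_r\|_{(\ell)}\le7\delta(70\delta)^{k-r}$. The case $r=0$ gives the first bound in \eqref{e:gap}.

Inside an expectation, centering can be moved from one factor of a product to the other. Doing this repeatedly gives
\[
\E[uZ_i]=\E\bigl[(\clC Y_{r-1})\,\bar A^{\,i_r-1}Y'_r\bigr],\qquad1\le r\le k .
\]
Here $Y_{r-1}$ is $\clF_{\le t_{r-1}}$-measurable and $Y'_r$ is $\clF_{\ge t_r}$-measurable. Choose $r$ with $i_r=\ell$ and apply Lemma~\ref{t:cov} in the weighted norm. The resulting bound is $2\beta(\ell)^{1/2}\cdot5\cdot(7\delta)^2(70\delta)^{k-1}\|u\|_2$. Multiplying by $\ell$ gives the second bound in \eqref{e:gap}.

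At most $k\ell^{k-1}$ sequences in $\N^k$ have maximum $\ell$, and $k\le2^{k+1}/4$. This proves \eqref{e:gapsum}.
\end{proof}

Take $u$ deterministic. It follows that the series \eqref{e:H} converges absolutely and uniformly in $(\omega,m)$ when $b_n<\infty$, and that
\begin{equation}
\|H_n\|\le4+\eta_1+\dots+\eta_{n-1}.
\label{e:Hbound}
\end{equation}
The next lemma gives an exact expression for the residual.

\begin{lemma}
\label{t:res}
Suppose that $b_n<\infty$. Let $w_t=w_0\circ\vartheta^t$, where $w_0$ is square integrable and $\clF_{\le-1}$-measurable, with mean $\bar w$. If $w_{t+1}=w_tA_t+v$ for a deterministic vector $v$, then
\[
\bar w(I-H_n)=v+\sum_{i\in\N^n}\E[w_0Z_i].
\]
\end{lemma}

\begin{proof}
Taking means in the recursion gives $\bar w(I-\bar A)=v+\E[w_0Z_\emptyset]$. Centering it gives $\clC w_{t+1}=(\clC w_t)\bar A+\clC(w_tV_t)$, so that
\[
\clC w_0=(\clC w_{-N})\bar A^N+\sum_{s=1}^N\clC(w_{-s}V_{-s})\bar A^{s-1}.
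\]
Multiply on the right by $Z_i$, which is bounded and $\clF_{\ge0}$-measurable, and take expectations. By Lemma~\ref{t:cov}, the first term is $O(N\beta(N)^{1/2})$. This tends to zero because $b_0<\infty$. In each other term, move the centering to $Z_i$ and shift time by $s$. We obtain
\[
\E[w_0Z_i]=\bar w\,\E[Z_i]+\sum_{s\ge1}\E[w_0Z_{(s,i)}].
\]
Apply this identity $n$ times, starting from $i=\emptyset$, for which $\E[Z_\emptyset]=0$. All the sums converge absolutely by \eqref{e:gapsum}.
\end{proof}

\section{Proof of Theorem~\ref{t:main}}
\label{s:proof}

\subsection{The lifted system: proof of Proposition~\ref{t:lift}}
\label{s:lift}

Take $m=m_*$ and $|\omega|<1$. Define
\[
u_s=\mu_{-s}D_{-s}M_{-s,0}\quad(s\ge1),\qquad U_0=\sum_{s\ge1}\omega^su_s,\qquad U_t=U_0\circ\vartheta^t .
\]
Then $\mu_{t+1}=\mu_tM_t$ and $U_{t+1}=\omega\mu_tD_tM_t+\omega U_tM_t$. Hence
\[
w_t=\bigl(\mu_t,\ U_t,\ \tfrac12\mu_{t-1}D_{t-1}g_{t-1}+U_{t-1}g_{t-1}\bigr)
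\]
is bounded, is $\clF_{\le t-1}$-measurable, and solves $w_{t+1}=w_tA_t$. Conditioning on $\bfzeta$ shows that $\Sigma_{fg}(0)=\E[\mu_0D_0g_0]$ and $\Sigma_{fg}(s)=\E[u_sg_0]$. So the last component of $w_t$ has mean $\Phi_{fg}(\omega)$.

Let $y_t=\mu_tf_t-m_*$. This scalar is $\clF_{\le t}$-measurable and centered, and $|y_t|\le2$. Since $u_s\One=y_{-s}$, the vector $\bar U=\E[U_0]$ lies in $\clV$.

Fix a deterministic probability vector $\nu$, and put $s'=\lfloor s/2\rfloor$. Decompose
\begin{equation}
u_s=y_{-s}\nu_s+e_s,\qquad \nu_s=\nu M_{-s',0},\qquad e_s=\bigl(\mu_{-s}D_{-s}M_{-s,-s'}-y_{-s}\nu\bigr)M_{-s',0}.
\label{e:split}
\end{equation}
The vector in parentheses is real, lies in $\clV$, and has norm at most $4$. Thus $\|e_s\|\le4\kappa(M_{-s',0})$, and
\begin{equation}
\sum_{s\ge1}\|e_s\|\le8T .
\label{e:esum}
\end{equation}
Both $\nu_s$ and $\nu_sg_0$ are $\clF_{\ge-s'}$-measurable. By Lemma~\ref{t:cov}, each of $\|\E[u_s]\|$ and $|\Sigma_{fg}(s)|$ is at most $4\beta(\lceil s/2\rceil)^{1/2}+\E\|e_s\|$. These bounds sum to at most $8(b_0+\tau)$, which gives the bound on $\|\bar w\|$. Since $\Sigma_{fg}(-s)=\Sigma_{gf}(s)$, it also gives summability. \qed

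\subsection{Structure and residuals of the effective matrix}

Call $H(\omega,m)$ \emph{admissible} if it has the block form of \eqref{e:A} and the following properties.
\begin{itemize}
\item[(a)] $H$ is continuous on $|\omega|\le1$ and affine in $m$, and $\|H\|\le6$ for $|m|\le1$.
\item[(b)] Only $H^{12}$ and $H^{13}$ depend on $m$, and $H^{11}=H^{22}(1)$ is a constant real matrix.
\item[(c)] $H^{22}\One=\omega\One$ and $H^{12}\One=\omega(h-m\One)$, for a constant real vector $h$.
\end{itemize}
Define the operator $\Psi(\omega)$ on $\clV$ by $v\Psi(\omega)=\sum_{s\ge0}\omega^s\,\E[vM_{-s,0}]$. By \eqref{e:tau}, its norm is at most $2\tau$ for $|\omega|\le1$. We say that $H$ has \emph{residual at most $\eta$} if
\begin{align}
\|\pi(I-H^{11})\|&\le\eta,\label{e:R1}\\
\|\bar w\,(I-H(\omega,m_*))\|&\le\tau\eta&&\text{for }|\omega|<1,\label{e:R2}\\
\|v\Psi(\omega)(I-H^{22}(\omega))-v\|&\le\tau\eta\|v\|&&\text{for }|\omega|\le1,\ v\in\clV,\label{e:R3}
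\end{align}
where $\bar w$ is the mean in Proposition~\ref{t:lift}.

\begin{lemma}
\label{t:adm}
Under the hypotheses of Theorem~\ref{t:main}, $H_n$ is admissible and has residual at most $\eta_n$.
\end{lemma}

\begin{proof}
\emph{Admissibility.} When a product of matrices of the form \eqref{e:A} is expanded in blocks, each term contains at most one $(1,2)$ or $(1,3)$ block. These are the only blocks that involve $m$, so $H_n$ is affine in $m$. The rest of (a) follows from uniform convergence and \eqref{e:Hbound}. Diagonal blocks multiply separately, which gives (b).

For (c), write columns as triples of blocks, and let $\One_2=(0,\One,0)$. Then
\[
\bar A\One_2=\omega\,(\E[f_0]-m\One,\ \One,\ 0),\qquad V_t\One_2=\omega\,(\clC f_t,\ 0,\ 0).
\]
The rightmost factor of $Z_i$ is some $V_t$, and only the $(1,1)$ blocks act on a column supported on the first block. Hence $Z_i\One_2=\omega(\xi,0,0)$, where $\xi$ is real and does not depend on $\omega$ or $m$. This proves (c).

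\emph{Residuals.} We use Lemma~\ref{t:res}. The last row of $Z_i$ vanishes, so the last component of $w_0$ plays no part in $w_0Z_i$.

First take $w_t$ from Proposition~\ref{t:lift}. The first block of $w_0Z_i$ is that of $(\mu_0,0,0)Z_i$, so \eqref{e:R1} follows from \eqref{e:gapsum}.

For \eqref{e:R2}, use \eqref{e:split} to write
\[
(\mu_0,U_0,0)=u+\sum_{s\ge1}\omega^sy_{-s}\,(0,\nu_s,0),\qquad u=\Bigl(\mu_0,\ \sum_{s\ge1}\omega^se_s,\ 0\Bigr).
\]
By \eqref{e:esum}, $\|u\|_2\le9\tau$. So $u$ contributes at most $\frac9{40}\tau\eta_n$ to the residual.

Each remaining term can be estimated in two ways. Let $i\in\N^n$ have maximum $\ell$, and let $\ell'=\lceil s/2\rceil$. The second bound in \eqref{e:gap} applies with $u$ replaced by $y_{-s}(0,\nu_s,0)$. Alternatively, Lemma~\ref{t:cov} applies with $Y=y_{-s}$ and $Y'=(0,\nu_s,0)Z_i$, together with the first bound in \eqref{e:gap}. The better of the two estimates gives
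\[
\bigl\|\E[y_{-s}(0,\nu_s,0)Z_i]\bigr\|\le\tfrac25\,\ell\,(70\delta)^{n+1}\beta\bigl(\max(\ell,\ell')\bigr)^{1/2}.
\]
Each $\ell'$ arises from two values of $s$, and at most $2q$ pairs $(\ell,\ell')$ have maximum $q$. The sum over $s$ and $i$ is therefore at most
\[
\tfrac45\,n\,(70\delta)^{n+1}\sum_{\ell,\ell'\ge1}\ell^n\beta\bigl(\max(\ell,\ell')\bigr)^{1/2}\le\tfrac85\,n\,(70\delta)^{n+1}b_n\le\tfrac25\eta_n .
\]
Since $\frac9{40}\tau+\frac25\le\tau$, this proves \eqref{e:R2}.

For \eqref{e:R3}, let $W_t=\sum_{s\ge0}\omega^svM_{t-s,t}$. Then $\|W_0\|_2\le2\tau\|v\|$, $\E[W_0]=v\Psi(\omega)$, and $W_{t+1}=\omega W_tM_t+v$. So $w_t=(0,W_t,W_{t-1}g_{t-1})$ solves $w_{t+1}=w_tA_t+(0,v,0)$. The second block of the identity in Lemma~\ref{t:res}, with \eqref{e:gapsum}, gives \eqref{e:R3}.
\end{proof}

\subsection{From residuals to errors}

Together with Lemma~\ref{t:adm}, the next lemma proves Theorem~\ref{t:main} with $C_0=24000$.

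\begin{lemma}
\label{t:stab}
Let $\tau$ and $b_0$ be finite. Let $H$ be admissible with residual at most $\eta$, where $\tau\eta\le\frac12$. Then \eqref{e:recipe} has a unique solution for every $|\omega|\le1$, and
\[
\|\pi-\hat\pi\|\le4\tau\eta,\qquad|\Phi_{fg}(\omega)-\widehat\Phi_{fg}(\omega)|\le12000\,\tau^2\eta .
\]
\end{lemma}

\begin{proof}
\emph{The inverse.} By (c), $I-H^{22}(\omega)$ maps $\clV$ into itself. Call its restriction $L(\omega)$. By \eqref{e:R3}, $\Psi L$ is within $\frac12$ of the identity. Since $\clV$ has finite dimension, $L$ is invertible, and
\[
L^{-1}=(\Psi L)^{-1}\Psi,\qquad\|L(\omega)^{-1}\|\le4\tau\quad\text{for }|\omega|\le1 .
\]

\emph{The marginal.} By (b) and (c), $\pi(I-H^{11})\in\clV$. The first line of \eqref{e:recipe} is equivalent to the conditions $\pi-\hat\pi\in\clV$ and $(\pi-\hat\pi)L(1)=\pi(I-H^{11})$. So $\hat\pi$ exists, is unique and is real. By \eqref{e:R1}, $\|\pi-\hat\pi\|\le4\tau\eta$. In particular $\|\hat\pi\|\le3$.

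\emph{The mean.} By (c), $\hat m=\hat\pi h$, and so $\hat\pi H^{12}(\omega,\hat m)\in\clV$. Hence $\widehat U$ exists and is unique. For $|\omega|<1$, the last two blocks of \eqref{e:R2} read
\begin{equation}
\bar UL(\omega)=\pi H^{12}(\omega,m_*)+r_2,\qquad
\Phi_{fg}(\omega)=\pi H^{13}(\omega,m_*)+\bar UH^{23}(\omega)+r_3,
\label{e:true}
\end{equation}
where $\|r_2\|\le\tau\eta$ and $|r_3|\le\tau\eta$. Multiplying the first equation by $\One$ gives $0=\omega(\pi h-m_*)+r_2\One$. Letting $\omega\to1$, we find $|\pi h-m_*|\le\tau\eta$. Since $\|h\|\le6$, it follows that $|m_*-\hat m|\le25\tau\eta$.

\emph{The transform.} By (a), the slope of $H$ in $m$ has norm at most $6$. Thus for $k=2,3$,
\[
\|\pi H^{1k}(\omega,m_*)-\hat\pi H^{1k}(\omega,\hat m)\|\le6\|\pi-\hat\pi\|+18\,|m_*-\hat m|\le474\,\tau\eta .
\]
Subtracting \eqref{e:recipe} from \eqref{e:true} gives $\|\bar U-\widehat U\|\le4\tau\cdot475\,\tau\eta$, and then
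\[
|\Phi_{fg}(\omega)-\widehat\Phi_{fg}(\omega)|\le475\,\tau\eta+6\cdot1900\,\tau^2\eta\le12000\,\tau^2\eta .
\]
Both functions are continuous on the closed unit disc, so the bound extends to $|\omega|=1$.
\end{proof}

\section{Proofs of the corollaries}
\label{s:cor}

Here and in Appendix~\ref{s:taylor}, derivatives of order $n+1$ in $\eps$ are those of a Lipschitz function and exist almost everywhere. They commute with expectations by Fubini's theorem.

\subsection{Proof of Corollary~\ref{t:poly}}

With $\delta=2\Lambda\eps$ we have $\eta_k\le C\eps^{k+1}$ for $k\le n$. Since $\tau\ge1$, smallness of $\eps^{n+1}\tau$ implies smallness of $\eps$. The claim for $H_n$ therefore follows from Theorem~\ref{t:main}.

We next show that
\begin{equation}
\|H_n-H^{[n]}\|\le C\eps^{n+1}\qquad\text{for }|\omega|\le1,\ |m|\le1,\ \eps\le z_0 .
\label{e:Htaylor}
\end{equation}
Let $i\in\N^k$ have maximum $\ell$, with $1\le k\le n-1$. The matrix $Z_i$ is multilinear in at most $n\ell$ factors, each equal to $\bar A$ or to some $V_t$. By Leibniz's rule, a derivative of $Z_i$ of order at most $n+1$ is a sum of at most $C\ell^{n+1}$ terms. Each term has the same nested form, with at most $n+1$ factors differentiated.

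A differentiated factor is block upper triangular and has norm at most $C$. It depends on the same input value as before, or on none. The remaining copies of $\bar A$ form at most $2n$ powers, each of weighted norm at most $5$. The proof of Lemma~\ref{t:gap}, with $\|V_t\|\le8$ in place of $7\delta$, bounds the mean of each term by $C\ell\beta(\ell)^{1/2}$. Summing over $i$ gives at most
\[
C\sum_{\ell\ge1}\ell^{n-2}\cdot\ell^{n+1}\cdot\ell\,\beta(\ell)^{1/2}\le Cb_{2n}.
\]
So the series \eqref{e:H} can be differentiated term by term, and \eqref{e:Htaylor} holds. The Taylor coefficients are continuous in $\omega$.

Affine dependence on $m$, and properties (b) and (c), hold for every $\eps$ and pass to Taylor polynomials. For small $\eps$, $\|H^{[n]}\|\le6$ by \eqref{e:Hbound} and \eqref{e:Htaylor}. Thus $H^{[n]}$ is admissible. Since $\|\bar w\|\le C\tau$ and $\|\Psi\|\le2\tau$, Lemma~\ref{t:adm} and \eqref{e:Htaylor} show that its residual is at most $C\eps^{n+1}$. Now apply Lemma~\ref{t:stab}. \qed

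\subsection{Proof of Corollary~\ref{t:exp}}

We have $\ell^{k+1}e^{-\ell/(2\ell_0)}\le(2\ell_0(k+1))^{k+1}$. With $K_1=K_0^{1/2}\sum_{\ell\ge1}e^{-\ell/(2\ell_0)}$, this gives
\[
\eta_k\le K_1\bigl(280\,\ell_0(k+1)\delta\bigr)^{k+1}.
\]
Define $c$ by $4c=1/(280\,e\,\ell_0)$. For $k\le n$ the right side is at most $K_1e^{-(k+1)}$, and for fixed $k$ it tends to zero with $\delta$. By dominated convergence, $\eta_1+\dots+\eta_{n-1}\le1$ for small $\delta$. Finally, $\tau^2\eta_n\le eK_1e^{-2c/\delta}$. For small $\delta$ this gives both the remaining hypothesis of Theorem~\ref{t:main} and the conclusion. \qed

\subsection{Proof of Corollary~\ref{t:sing}}

We first show that $\tau=O(\eps^{-q})$ for some $q$. By analyticity there are $c,q_0>0$ such that, near $z=0$, each entry of $P_z$ is either identically zero or at least $c|z|^{q_0}$. The pattern of nonzero entries is primitive. Choose $N$ so that its $N$th power is positive.

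Choose $z_1>0$ so that $\min_{0\le t<N}|\zeta^1_t|\ge z_1$ with probability at least $\frac12$. On this event, every entry of $M_{0,N}$ is at least $2\gamma_\eps:=(c(z_1\eps)^{q_0})^N$. Hence $\E[\kappa(M_{0,N})]\le1-\gamma_\eps$.

Let $l\ge N$ and $s\ge l^2$. The interval $[-s,-1]$ contains $l$ windows of length $N$ whose starting points are $l$ apart. The coefficient $\kappa(M_{-s,0})$ is at most the product of the coefficients of these windows. All of them lie in $[0,1]$, so decoupling the windows one at a time gives
\[
\E[\kappa(M_{-s,0})^2]\le(1-\gamma_\eps)^l+l\,\beta(l-N+1).
\]
By Minkowski's inequality,
\[
\tau\le N^2+\sum_{l\ge N}(2l+1)\Bigl[(1-\gamma_\eps)^{l/2}+\bigl(l\,\beta(l-N+1)\bigr)^{1/2}\Bigr]=O(\gamma_\eps^{-2}).
\]
We may thus take $q=2q_0N$. For $n+1>q$, Corollary~\ref{t:poly} gives errors $O(\eps^{n+1-2q})$, which proves the first claim.

The vector $\hat\pi$ is the unique solution of a linear system whose coefficients are polynomials in $\eps$. It is therefore rational in $\eps$. It is bounded as $\eps\downarrow0$, so it is analytic at $0$. Since $\pi-\hat\pi=O(\eps^{n+1-q})$ and $n$ is arbitrary, $\pi$ has an asymptotic power series. \qed

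\section{Proof of Theorem~\ref{t:taylor}}
\label{s:taylor}

By A3, $\kappa(P_0^N)\le\frac14$ for some $N$. By continuity there is $\eps_0\in(0,\min(z_0,1)]$ such that $\kappa(P_{z_1}\cdots P_{z_N})\le\frac12$ whenever all $|z_i|\le\eps_0$. So $\kappa(M_{s,s+l})\le C\rho_0^{\,l}$ for some $\rho_0<1$, for every input path. In particular $\tau\le C$.

Fix a path of $\bfzeta^1$ and regard all quantities as functions of $\eps\in[0,\eps_0]$. Let $\|\cdot\|_*$ be the largest supremum norm of the derivatives of orders $0,\dots,n+1$. We claim that, for some $\rho<1$,
\begin{equation}
\|vM_{s,s+l}\|_*\le C\rho^{\,l}\|v\|_*\qquad\text{whenever $v(\eps)$ is real and lies in $\clV$.}
\label{e:contr}
\end{equation}
Indeed, Leibniz's rule produces at most $C(1+l)^{n+1}$ terms, each with at most $n+1$ differentiated factors. Derivatives of $P_z$ have zero row sums, so every partial product lies in $\clV$. The undifferentiated matrices form at most $n+2$ runs, of total length at least $l-n-1$. Each term is thus at most $C\rho_0^{\,l}\|v\|_*$, and \eqref{e:contr} holds for any $\rho\in(\rho_0,1)$.

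\emph{The marginal.} Telescoping the limit that defines $\mu_0$ gives
\begin{equation}
\mu_0=\pi_0+\sum_{l\ge1}\pi_0(M_{-l}-P_0)M_{-l+1,0}.
\label{e:tele}
\end{equation}
By \eqref{e:contr}, the $l$th term has $\|\cdot\|_*$ norm at most $C\rho^{\,l}$. So $\|\mu_0\|_*\le C$, and Taylor's theorem gives the expansion of $\pi$.

Now let $y^f_t=\mu_tf_t$ and $y^g_t=\mu_tg_t$. Conditioning on the input splits the covariance:
\[
\Sigma_{fg}(t)=\Sigma^\circ(t)+\Cov(y^f_0,y^g_t),\qquad
\Sigma^\circ(t)=\E\bigl[\mu_0(\diag f_0-y^f_0I)M_{0,t}\,g_t\bigr]\quad(t\ge0).
\]
For $t<0$, $\Sigma^\circ(t)$ is given by the same formula at lag $|t|$, with $f$ and $g$ exchanged.

\emph{The conditional covariance.} The vector $\mu_0(\diag f_0-y^f_0I)$ lies in $\clV$. So \eqref{e:contr} gives $\|\Sigma^\circ(t)\|_*\le C\rho^{|t|}$. This part of the covariance thus has a Taylor expansion in $\ell_1(\mathbb{Z})$, with remainder at most $C\eps^{n+1}$. It contributes continuous densities with a uniform expansion, for any input.

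\emph{The conditional mean.} Multiply \eqref{e:tele} by $f_0$ and apply Taylor's theorem to each term. This gives
\[
y^f_0=\sum_{k=0}^{n+1}\eps^ky^{f,k}_0,\qquad y^{f,k}_0=\sum_{l\ge0}\phi^{f,k}_l,\qquad|\phi^{f,k}_l|\le C\rho^{\,l}.
\]
Here $\phi^{f,k}_l$ is a function of $\zeta^1_{-l},\dots,\zeta^1_0$, and it depends on $\eps$ only when $k=n+1$. The same holds for $g$. By bilinearity,
\begin{equation}
\Cov(y^f_0,y^g_t)=\sum_{k,k'=0}^{n+1}\eps^{k+k'}\Cov\bigl(y^{f,k}_0,y^{g,k'}_t\bigr).
\label{e:bilin}
\end{equation}
The cross-spectral measure of two jointly stationary sequences has total variation at most the product of their standard deviations. So the measure of each pair in \eqref{e:bilin} has total variation at most $C$. Retaining the pairs with $k+k'\le n$ proves the expansion in (i).

At $\eps=0$, the first derivative of $\mu_0$, and of the random variable whose mean is $\Sigma^\circ(t)$, is linear in $\bfzeta^1$ with deterministic coefficients. It therefore has mean zero. Also $y^{f,0}$ and $y^{g,0}$ are constants, so \eqref{e:bilin} begins with $k=k'=1$. The first-order terms thus vanish. From \eqref{e:tele},
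\[
y^{f,1}_t=\zeta^1_t\,\pi_0\partial_zf(\cdot,0)+\sum_{s\ge1}\zeta^1_{t-s}\,\pi_0\clE P_0^{s-1}f(\cdot,0).
\]
This is the input passed through the filter $G_f$, which gives the stated form of $F^{(2)}$.

For (ii) we use the inequality $|\Cov(Y,Y')|\le4\alpha(\ell)\|Y\|_\infty\|Y'\|_\infty$. It holds for real bounded $Y$ and $Y'$ that are measurable with respect to $\clF_{\le t}$ and $\clF_{\ge t+\ell}$ \cite[Theorem~17.2.1]{IL}. The windows $[-l,0]$ and $[t-l',t]$ overlap for $l+l'+1$ values of $t$, and each positive distance between them occurs twice. Hence
\[
\sum_t\bigl|\Cov(\phi^{f,k}_l,\ \phi^{g,k'}_{l'}\circ\vartheta^t)\bigr|\le C\rho^{\,l+l'}(l+l'+1+8\bar\alpha).
\]
Summing over $l$ and $l'$ shows that each covariance on the right of \eqref{e:bilin} has $\ell_1$ norm at most $C(1+\bar\alpha)$. Taking Fourier transforms proves (ii). \qed

\section{Proof of Proposition~\ref{t:counter}}
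\label{s:counter}

Let $\zeta^1_t=\epsilon_ta_t$, where the $\epsilon_t$ are independent fair signs and $(a_t)$ is an independent stationary sequence with values in $\{0,1\}$. Then A2 holds, and $R(t)=0$ for $t\ne0$. Given the input, the states are independent, and $X_{t+1}=1$ with probability $\frac12+\eps^2a_t$. Therefore
\begin{equation}
\Sigma_{ff}(t)=\eps^4\Cov(a_0,a_t),\qquad t\ne0 .
\label{e:cex}
\end{equation}

For (i), let $a_t$ alternate between $0$ and $1$, with a uniformly distributed phase. The input is ergodic, being a factor of the product of an i.i.d.\ sequence and an ergodic one. By \eqref{e:cex}, $\Sigma_{ff}(t)=(-1)^t\eps^4/4$ for $t\ne0$. So $F_{ff}$ has an atom of mass $\eps^4/4$.

For (ii) we use an infinite-server queue, a standard source of long memory \cite{Cox}. By convexity, $q_k=r(k)-r(k+1)$ is nonincreasing. Let $(J_s)$ be i.i.d.\ nonnegative integers with $\Prob\{J_s>k\}=q_k$. Put $a_t=1$ if $J_s\le t-s$ for all $s\le t$, and $a_t=0$ otherwise. Then $\bar a=\E[a_0]=\prod_{k\ge0}(1-q_k)$ is positive, since $\sum q_k=r(0)\le\frac12$. For $t\ge1$,
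\[
\Cov(a_0,a_t)=\bar a\prod_{k<t}(1-q_k)-\bar a^2=\bar a^2\Bigl[\prod_{k\ge t}(1-q_k)^{-1}-1\Bigr]\ge\bar a^2r(t).
\]
By \eqref{e:cex}, $\Sigma_{ff}$ is nonnegative and not summable. Hence $N^{-1}\Var\sum_{t=1}^Nf(X_t)\to\infty$, which is impossible if $F_{ff}$ has a bounded density.

It remains to bound $\beta(\ell)$. For $t\ge\ell$, define $a'_t$ in the same way as $a_t$, using only the indices $1\le s\le t$. The sequence $(\epsilon_ta'_t)_{t\ge\ell}$ is independent of $\clF_{\le0}$. It equals $(\zeta^1_t)_{t\ge\ell}$ unless $J_s>\ell-s$ for some $s\le0$. That event has probability at most $\sum_{k\ge\ell}q_k=r(\ell)$. Replacing the future by this sequence changes both the joint law and the product law by at most $r(\ell)$, and makes them equal. So $\beta(\ell)\le2r(\ell)$. \qed

\section{Calculations for the examples}
\label{s:exproof}

\subsection{Proof of Proposition~\ref{t:queue}}

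Condition on the input, and drive copies of the queue from all initial states with the same $N=5\bar q^{\,2}$ steps $\pm1$. The copies remain ordered. Let $Y$ be the sum of the steps.

If $Y\ge\bar q$, the copy started at $0$ must reach $\bar q$. Otherwise none of its upward steps would be blocked, and its final value would be at least $Y$. When it reaches $\bar q$, all copies merge. The case $Y\le-\bar q$ is symmetric, and the second coordinates agree after one step. Hence
\[
\kappa(M_{t,t+N})\le1-\Prob\{|Y|\ge\bar q\mid\bfzeta\}.
\]

The steps are conditionally independent, with upward probabilities in $[\frac18,\frac34]$. In what follows all moments are conditional on $\bfzeta$. We have $\Var Y\ge\frac7{16}N\ge2\bar q^{\,2}$. The fourth central moment of $Y$ is at most $3(\Var Y)^2+4\Var Y\le7(\Var Y)^2$. It follows that $\E[Y^4]\le56\,\E[Y^2]^2$. By the Paley--Zygmund inequality, $Y^2\ge\frac12\E[Y^2]\ge\bar q^{\,2}$ with probability at least $1/224$. So $\kappa(M_{t,t+N})\le1-1/224$ for every input path, and $T\le224N$. \qed

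\subsection{Proof of Proposition~\ref{t:line}}

Put $\xi_t=a_t-\bar a$. Then $\|\clC M_0\|=\eps^2|\xi_0|\le\eps^2$. The space $\clV$ has dimension one, and $M_t$ acts on it as multiplication by $1-\eps^2a_t$. So $\kappa(M_{-s,0})$ lies between $(1-\eps^2)^s$ and $(1-\eps^2/2)^s$, which gives the bounds on $\tau$.

On $\clV$, the $(2,2)$ blocks of $\bar A$ and $V_t$ act as $\omega p$ and $-\omega\eps^2\xi_t$. Let $Z^\xi_i$ be the scalar defined like $Z_i$, with $\xi_t$ in place of $V_t$ and $1$ in place of $\bar A$. Write $|i|$ for the sum of the entries of $i\in\N^k$. We have $\xi_0^2=\sigma^2+\gamma\xi_0$, and $\E[\xi_t\mid a_0]=\varrho^t\xi_0$ for $t\ge0$. The Markov property and induction on $k\ge1$ give
\[
\E[Z^\xi_i\mid a_s:s\le0]=\gamma^{k-1}\varrho^{|i|}(\sigma^2+\gamma\xi_0).
\]
So the $(2,2)$ block of $\E[Z_i]$ acts as $(-\omega\eps^2)^{k+1}(\omega p)^{|i|-k}\sigma^2\gamma^{k-1}\varrho^{|i|}$. Summing over $i$ shows that $H_n^{22}$ acts as $\chi_n(\omega)$.

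Take $m=0$, $\pi=(\frac12,\frac12)$ and $v=\pi D_t=(\frac12,-\frac12)$. For every $t$,
\[
(\pi,0,0)A_t=(\pi,0,-\tfrac12)+(0,v,0)A_t .
\]
Thus $(\pi,0,0)V_t=(0,v,0)V_t$, and the displayed identity also holds with $H_n$ in place of $A_t$. The last column of $V_t$ vanishes, so $H_n^{23}=g$. It follows that
\[
\hat\pi=\pi,\qquad\hat m=0,\qquad\widehat U=\frac{\chi_n}{1-\chi_n}\,v,\qquad\widehat\Phi_{ff}=\frac1{1-\chi_n}-\frac12 .
\]
This is the formula for $\hapsd_n$.

Finally, $1-\chi_n(1)\sim\bar a\delta$ as $\eps\downarrow0$. Since $\gamma\ne0$, the difference $\chi_{n+1}(1)-\chi_n(1)$ has exact order $\delta^{n+1}$. So $\hapsd_{n+1}(0)-\hapsd_n(0)$ has exact order $\delta^{n-1}$, which is the order of $\delta^{n+1}\tau^2$. The input is geometrically $\beta$-mixing, so Theorem~\ref{t:main} gives $\psd_{ff}(0)-\hapsd_{n+1}(0)=O(\delta^{n+2}\tau^2)$. The last claim follows. \qed

\end{document}
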